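# Estimating Conditional Average Treatment Effects from Incomplete Treatment Records: Exact Thresholds for Monotone Protocols of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment status is often computed from a long record, for example by checking that a patient never missed $k$ doses in a row. If single entries can be missing, almost no record is complete. We study estimation of conditional average treatment effects (CATE) for protocols that forbid patterns of at most $k$ entries. Each entry is recorded with probability at least $\rho$. The recording mechanism is either known, or it has an unknown unit-specific rate and records have at least polylogarithmic length. For bounded outcomes, $\beta$-Hölder outcome regressions in dimension $d$, and overlap $\kappa$, we attain squared error of order
$$(n\kappa^{p})^{-2\beta/(p\beta+d)},\qquad p=2\max\{1,\rho^{-k}-1\},$$
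however long the record is. This is optimal for the hardest protocols, up to a logarithm. Our main result determines the minimax exponent of *every* family of monotone protocols of bounded width. It is given by the same formula, with $k$ replaced by a combinatorial parameter of the family. Hence the only recording rates at which the complete-data exponent can be lost are $1/2,\,2^{-1/2},\,2^{-1/3},\dots$. The proofs rest on a positivity property of hypergraph reliability polynomials.

## 1 INTRODUCTION

Personalized decisions require estimates of conditional average treatment effects (CATE), and the treatment information needed for them is often partly missing. Kuzmanovic, Hatt and Feuerriegel (2023) identified two covariate shifts in this problem: one between treated and control units, and one between units with observed and missing treatment. They bounded the CATE error by the loss on fully observed units plus one distance for each shift.

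In that model, treatment is a single bit that is either seen or not. In many applications, the bit is derived from a record. A patient counts as treated if a dosing diary shows no long gap, and a person counts as active if few weeks were spent without exercise. What goes missing are the entries of the record. If each of $H$ entries is recorded independently with probability $\rho$, a complete record has probability $\rho^H$. A long study then has no fully observed units, and a bound based on their loss cannot be used.

In this paper, we determine how well CATE can be estimated in this setting. The answer depends on how treatment is defined. Suppose that 80% of the entries are recorded. The protocol "at most five missed doses" then allows the complete-data rate, uniformly in $H$. So does "never three missed doses in a row". The protocol "never four missed doses in a row" does not.

Our **contributions** are as follows. All hold under Assumptions 1 and 2 below.

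1. We prove a generalization bound, free of the record length, for any finite hypothesis class and any protocol that forbids patterns of at most $k$ entries (Theorem 1).
2. We show that the resulting rate for Hölder regressions is minimax for the hardest such protocols, up to a logarithm (Theorem 2). The rate shows how the two shifts interact: missingness sets the power to which overlap is raised.
3. We find the minimax exponent of every family of monotone protocols of bounded width (Theorem 3). It is determined by a single integer, which can be much smaller than $k$.

## 2 RELATED WORK

Two streams of literature bear on our problem.

**(i) Treatment effects with missing treatments.** Kennedy (2020) developed efficiency theory for average effects, and Kuzmanovic et al. (2023) studied CATE. Later work addresses policy learning (Sundberg et al., 2026), nonignorable missingness (Zuo et al., 2026), and Bayesian imputation (Lim and Reiter, 2026). These papers treat the treatment as one variable that is observed for part of the sample. Minimax rates for CATE with observed treatments are given by Kennedy et al. (2024) and Liu and Neykov (2026). In our setting, there may be no unit that is known to be treated.

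**(ii) Estimation from erased entries.** Lossy population recovery asks for the probability of one fixed string from erased samples (Dvir et al., 2012; Moitra and Saks, 2013). Polyanskiy, Suresh and Wu (2017) showed that the minimax squared error is $n^{-\min\{1,\rho/(1-\rho)\}}$ up to logarithms; see also De et al. (2017). This is the closest earlier result. It corresponds to the protocol "no missed dose" without covariates. Our Lemma 3 is a form of their upper bound, and our lower bound adapts their complex-analytic approach. Ray Choudhury et al. (2026) study logistic regression with erased covariates. Like them, we use a Boolean function to hide a perturbation from partial observations.

Population recovery does not directly cover longer patterns. These overlap, so violations are detected dependently, and inclusion–exclusion produces exponentially many terms. Lemmas 2 and 5 overcome this. To our knowledge, these lemmas and the resulting thresholds are new.

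## 3 PROBLEM SETUP

A unit has covariates $X\in[0,1]^d$, potential outcomes $Y_0,Y_1\in[0,1]$, and a record $A=(A_1,\dots,A_H)$ over a finite alphabet. A *protocol of width at most $k$* is a known list of forbidden patterns, each of which prescribes the values of between one and $k$ entries. We set $T=1$ if no forbidden pattern occurs in $A$, and $T=0$ otherwise.

For $n$ independent and identically distributed units, we observe $X$, the outcome $Y$, a mask $R\in\{0,1\}^H$, and the entries $A_i$ with $R_i=1$. Let $\mu_t(x)=\mathbb E[Y_t\mid X=x]$. The CATE is $\tau=\mu_1-\mu_0$. As in Kuzmanovic et al. (2023), the loss is
$$\epsilon_{\rm PEHE}(\hat\tau)=\int(\hat\tau-\tau)^2\,dP_X .$$

**Assumption 1** *(Consistency, ignorability, overlap).* We have $Y=Y_T$, $(Y_0,Y_1)\perp T\mid X$, and $\kappa\le P(T=1\mid X)\le1-\kappa$ for some $\kappa\in(0,1/2]$.

**Assumption 2** *(Recording).* For a known $\rho\in(0,1)$, one of the following holds.

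- (a) Each $P(R_i=1\mid R_1,\dots,R_{i-1},X,A,Y)$ is at least $\rho$. It is a known function of $X$, $Y$, and what was observed at earlier entries.
- (b) Given $(X,A,Y)$, the $R_i$ are independent with a common success probability. This probability is an unknown, arbitrary function of $(X,A,Y)$ and is at least $\rho$. Moreover, $H\ge\log^4n$.

Version (b) allows an unmodeled covariate shift between well and poorly recorded units. We place no smoothness condition on the propensity score or on the law of $X$. The outcome may be associated with details of $A$ beyond $T$, and our lower bound uses this freedom.

A protocol is *monotone* if the entries are binary, with $1$ denoting a lapse, and the forbidden patterns prescribe only lapses. We then identify records and patterns with their sets of lapses. A set is *bad* if it contains a forbidden set.

**Definition 1.** *A monotone protocol contains $m$ blocks of size $j$ if there are pairwise disjoint sets $S,B_1,\dots,B_m$ with $|B_i|=j$ and the following property: for $U\subseteq B_1\cup\dots\cup B_m$, the set $S\cup U$ is bad exactly when $U$ contains some $B_i$. The block size $k^*$ of a family of protocols is the largest $j$ such that its members contain arbitrarily many blocks of size $j$.*

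Moving one element of each block into $S$ turns blocks of size $j+1$ into blocks of size $j$. Also, $k^*\le k$. We assume $k^*\ge1$. This excludes only families whose members depend on a bounded number of entries (Appendix C).

Let $\mathcal R_n$ be the minimax expected PEHE of a protocol under Assumptions 1 and 2, when $\mu_0$ and $\mu_1$ have $\beta$-Hölder norm at most one. Under 2(a), we take the worst known mechanism. Define
$$p(q)=2\max\Big\{1,\frac{1-q}{q}\Big\},\qquad r_n(q)=\big(n\kappa^{p(q)}\big)^{-2\beta/(p(q)\beta+d)} .$$
Unless stated otherwise, constants $c,C>0$ depend only on $k,\rho,\beta,d$, and $n$ exceeds such a constant. In particular, they do not depend on $H$ or $\kappa$.

## 4 THEORY: GENERALIZATION BOUND AND MINIMAX RATES

We derive the generalization bound in three steps and then turn to optimality. All proofs are in the appendices.

- *Step 1.* We convert an incomplete record into a binomially thinned count (Lemmas 1 and 2).
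- *Step 2.* We convert the count into a signed weight whose mean is close to $T$ (Lemma 3).
- *Step 3.* We bound the error of regression with such weights (Lemma 4).

**Step 1.** We first remove the shift in recording by discarding entries.

**Lemma 1.** *One can select a set of observed entries that contains each entry independently with probability $\rho'$, independently of $(X,A,Y)$. Under Assumption 2(a), $\rho'=\rho$. Under 2(b), $\rho'=\rho-1/\log n$, and the selection fails with probability at most $e^{-(\log n)^2/2}$.*

Let $\mathcal G$ be a family of subsets of a finite set $V$. Let $V_u$ contain each element of $V$ independently with probability $u$. Define the reliability polynomial $Z_{\mathcal G}$ and its reparametrization by
$$Z_{\mathcal G}(u)=P(V_u\text{ contains no member of }\mathcal G),$$
$$F^{(j)}_{\mathcal G}(s)=Z_{\mathcal G}\big((1-s)^{1/j}\big)=\sum_{K\ge0}a^{(j)}_K(\mathcal G)\,s^K\qquad(|s|<1).$$

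**Lemma 2** (Positivity). *If all members of $\mathcal G$ have size at most $k$, then $a_K^{(k)}(\mathcal G)\ge0$ for every $K$. If $\emptyset\notin\mathcal G$, these coefficients sum to one.*

Let $\mathcal G(A)$ consist of the sets of positions of the forbidden patterns that occur in $A$. Let $\mathcal G_{\rm obs}$ consist of those that lie within the selected entries. It can be computed from the data. Thinning twice multiplies the retention probabilities, so with $q=(\rho')^j$,
$$\mathbb E\big[F^{(j)}_{\mathcal G_{\rm obs}}(s)\mid X,A,Y\big]=F^{(j)}_{\mathcal G(A)}(1-q+qs),\qquad F^{(j)}_{\mathcal G(A)}(0)=T.\tag{1}$$

For $j=k$, Lemma 2 says that both functions are probability generating functions. The full record thus defines a random count $K$ that is zero exactly when $T=1$. From the incomplete record we can draw a count with law $\mathrm{Bin}(K,q)$. This is exact, however the violations overlap.

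**Step 2.** We next invert the thinning.

**Lemma 3** (after Polyanskiy et al., 2017). *For $q\in(0,1)$ and $\lambda\ge0$, there is a real sequence $\varphi$ such that, for all integers $J,K\ge0$,*
$$|\varphi(J)|\le e^{(p(q)/2-1)\lambda},\qquad\big|\mathbb E\,\varphi(\mathrm{Bin}(K,q))-\mathbf 1\{K=0\}\big|\le e^{-\lambda}.$$

With $q=(\rho')^k$, we give each unit the weight
$$W=\sum_{J\ge0}a^{(k)}_J(\mathcal G_{\rm obs})\,\varphi(J).\tag{2}$$

**Step 3.** Let $\mathcal F$ be a finite class of $[0,1]$-valued functions, for example a net of representation–hypothesis pairs $h\circ\Phi$. Suppose that each $\mu_t$ is within $\varepsilon$ of some member of $\mathcal F$ in the supremum norm. Put $\ell=\log(e|\mathcal F|)$.

**Lemma 4.** *If $|W|\le M$ with $M\ge1$, and $|\mathbb E[W\mid X,A,Y]-T|\le b$, then the estimator of Section 5 satisfies*
$$\mathbb E\,\epsilon_{\rm PEHE}\le C\big[\varepsilon^2+\kappa^{-2}(b^2+M^2\ell/n)\big].$$

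Together, the three steps give the bound.

**Theorem 1** (Generalization bound). *Under Assumptions 1 and 2, for every protocol of width at most $k$ and every class $\mathcal F$ as above, the estimator of Section 5 satisfies*
$$\mathbb E\,\epsilon_{\rm PEHE}\le C\Big[\varepsilon^2+\kappa^{-2}(\ell/n)^{2/p}\Big],\qquad p=p(\rho^k).\tag{3}$$

**Theorem 2** (Minimax rate).

*(i) Every protocol of width at most $k$ has $\mathcal R_n\le C\,r_n(\rho^k)$.*

*(ii) Suppose that a monotone protocol of width at most $k$ contains at least $\log^8n$ blocks of size $j$. Let $q=\rho^j$ and assume $n\kappa^{p(q)}\ge1$. Then*
$$\mathcal R_n\ge\begin{cases}c\,r_n(q),&q\ge1/2,\\ c\,r_n(q)/\log n,&q<1/2.\end{cases}$$
*This holds even if every entry is recorded independently with probability exactly $\rho$ and the law of $(X,A)$ is known.*

The two parts match when a protocol contains many blocks of full width. For other protocols, they can be far apart. The next lemma closes this gap. It shows that, without large blocks, a substitute for Lemma 2 holds with a smaller root.

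**Lemma 5.** *Fix $1\le j\le k$, an integer $m_0$, and $\sigma\in(0,1)$. There is a constant $C(k,m_0,\sigma)$ such that every monotone protocol of width at most $k$ that does not contain $m_0$ blocks of size $j+1$ satisfies*
$$\sum_{K\ge0}\big|a^{(j)}_K(\mathcal G(A))\big|\,\sigma^K\le C(k,m_0,\sigma)\qquad\text{for every record }A.$$

This leads to our main result.

**Theorem 3** (Classification). *Let $\mathfrak P$ be a family of monotone protocols of bounded width, with block size $k^*\ge1$. Let $q=\rho^{k^*}$ and assume $n\kappa^{p(q)}\ge1$. Under Assumptions 1 and 2,*
$$\sup_{\mathfrak P}\mathcal R_n\asymp r_n(q)\quad\text{if }q>1/2,\qquad\qquad\sup_{\mathfrak P}\mathcal R_n=r_n(q)\,n^{o(1)}\quad\text{if }q\le1/2 .$$
*Moreover, for each $q'\in(0,q)$, the bound (3) is attainable throughout $\mathfrak P$ with $p=p(q')$. Constants may depend on $\mathfrak P$ and $q'$. Under 2(b), only members with $H\ge\log^4n$ are considered.*

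We add three remarks.

First, for fixed $\kappa$, the complete-data rate $n^{-2\beta/(2\beta+d)}$ is attained when $\rho>2^{-1/k^*}$. It is missed by a power of $n$ when $\rho<2^{-1/k^*}$. No other thresholds occur among such families.

Second, the costs of the two shifts are not additive. With complete records, overlap $\kappa$ leaves an effective sample size of $n\kappa$. Here it leaves $n\kappa^p$, where $p\ge2$ is set by the recording rate.

Third, the construction for the lower bound can be confined to any fixed subcube of the covariate space. One poorly recorded subpopulation therefore sets the exponent, even if the average missingness is small.

## 5 CATE ESTIMATION ALGORITHM

Because the weights can be negative, we compare candidates in pairs. Each pair is compared only where its members disagree, a device due to Amortila et al. (2024).

**Algorithm 1.**

1. For each unit, select entries as in Lemma 1 and list the violations among them.
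2. Compute $W$ by (2), with $\lambda=\max\{0,\log(n/\ell)\}/p((\rho')^k)$. For Theorem 3, use (8) in Appendix C instead. If the selection failed, set $W=0$. Put $W^{(1)}=W$ and $W^{(0)}=1-W$.
3. For $t=0,1$ and $f,g\in\mathcal F$, compute
$$D_t(f,g)=\frac1n\sum_{i=1}^nW_i^{(t)}\,\mathbf 1\{|f-g|(X_i)\ge4\varepsilon\}\,\big[(f(X_i)-Y_i)^2-(g(X_i)-Y_i)^2\big].$$
4. Let $\hat f_t$ minimize $\max_gD_t(f,g)$ over $f\in\mathcal F$. Return $\hat\tau=\hat f_1-\hat f_0$.

When $(\rho')^k\ge1/2$, the weight (2) is simply $W=Z_{\mathcal G_{\rm obs}}(1/\rho')$. It is unbiased for $T$, and Lemma 2 shows that it lies in $[-1,1]$.

## 6 EXAMPLES

The table applies Theorem 3 to four daily dosing protocols, with $H$ ranging over all lengths.

| Protocol | Width | Block size | Threshold for $\rho$ |
|---|---|---|---|
| No missed dose | $1$ | $1$ | $1/2$ |
| At most $s$ missed doses | $s+1$ | $1$ | $1/2$ |
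| Never $g$ missed doses in a row | $g$ | $g$ | $2^{-1/g}$ |
| At most $s$ calendar weeks with $g$ or more missed doses ($g\le7$) | $(s+1)g$ | $g$ | $2^{-1/g}$ |

For the third row, separate runs of $g$ days by days on which the dose was taken.

For the last row, call a week *spoiled* if it has at least $g$ lapses. Spoil $s$ weeks in advance and place one block of size $g$ in each other week. Conversely, any block has a subset of at most $g$ entries that spoils a new week, and a week meets at most seven blocks. Given $7s+1$ blocks of size above $g$, proper subsets of them would spoil $s+1$ weeks, contrary to Definition 1. The first two rows follow by using periods of one day.

At $\rho=0.8$, the third row gives $p=2$ for $g\le3$, $p\approx2.9$ for $g=4$, and $p\approx7.5$ for $g=7$.

## 7 DISCUSSION

We showed that CATE estimation for protocols of bounded width needs no complete records. For monotone protocols, the minimax exponent is governed by the block size. A tolerance for a fixed total number of lapses leaves the exponent unchanged, whereas a tolerance for short gaps can worsen it.

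Our results have limits. Rules such as "at least 80% of all doses" have unbounded width and are not covered. Theorem 1 covers non-monotone protocols, but we do not classify them. A logarithmic gap remains in Theorem 2 below the threshold, and a factor $n^{o(1)}$ remains in Theorem 3 at and below it. We do not treat unknown recording rates that vary within a record, or time-varying confounding. Finally, we make no claim of computational efficiency.

## A PROOF OF THEOREM 1

**Proof of Lemma 1.** Under 2(a), let $\rho_i$ be the known conditional recording probability of entry $i$. If the entry is observed, select it with probability $\rho/\rho_i$. Given $(X,A,Y)$ and all earlier steps, each entry is then selected with probability $\rho$.

Under 2(b), list the observed entries in random order, followed by the missing entries in random order. By exchangeability, the list is a uniform permutation independent of $(X,A,Y)$. Draw $N\sim\mathrm{Bin}(H,\rho')$ independently and take the first $N$ entries. This set has the required law. It consists of observed entries unless $N>\sum_iR_i$. By Hoeffding's inequality, that has probability at most $\exp(-H/(2\log^2n))\le e^{-(\log n)^2/2}$. ∎

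The loss is at most $4$, so failures add $O(1/n)$ to the risk. We therefore analyze the estimator as if the selected entries were always available.

**Proof of Lemma 2.** We use induction on $|V|$. If $\mathcal G$ is empty or contains $\emptyset$, then $Z_{\mathcal G}$ is the constant $1$ or $0$. Otherwise, call a set *good* if it contains no member of $\mathcal G$. Differentiating in each coordinate (Russo, 1981) gives
$$-uZ_{\mathcal G}'(u)=\sum_{v\in V}P\big(V_u\text{ is not good and }V_u\setminus\{v\}\text{ is good}\big).$$

Order the members of $\mathcal G$. As in proofs of the switching lemma (Håstad, 1986), split each event according to the first member $E$ contained in $V_u$. Necessarily $v\in E$. Given $E\subseteq V_u$, what remains of the event is that $V_u$ contains no member that precedes $E$ or avoids $v$. Hence
$$-uZ'_{\mathcal G}(u)=\sum_{E\in\mathcal G}\sum_{v\in E}u^{|E|}Z_{\mathcal G_{E,v}}(u),$$
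where
$$\mathcal G_{E,v}=\{E'\setminus E:\ E'\in\mathcal G,\ E'\text{ precedes }E\text{ or }v\notin E'\}.$$

Each $\mathcal G_{E,v}$ is a family of sets of size at most $k$ on the smaller ground set $V\setminus E$. Substituting $u=(1-s)^{1/k}$, we obtain
$$\frac{d}{ds}F^{(k)}_{\mathcal G}(s)=\frac1k\sum_{E\in\mathcal G}\sum_{v\in E}(1-s)^{-(1-|E|/k)}\,F^{(k)}_{\mathcal G_{E,v}}(s).$$
For $\gamma\ge0$, the function $(1-s)^{-\gamma}$ has nonnegative Taylor coefficients. By induction, so does the right side. The constant term is $Z_{\mathcal G}(1)\ge0$. Letting $s\uparrow1$ shows that the coefficients sum to $Z_{\mathcal G}(0)=1$. ∎

**Proof of Lemma 3.** For $q\ge1/2$, take $\varphi(J)=(1-1/q)^J$. It is bounded by one and has no bias.

For $q<1/2$, put $r=(1-q)/q>1$ and $z(w)=(w-1)/(w+1)$. Let $\omega$ be harmonic measure on the boundary of the strip $0\le\operatorname{Re}w\le r$, seen from $w=1$. The function $z(w)^Ke^{\lambda(w-1)}$ is bounded and analytic on the strip. Therefore
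$$\mathbf 1\{K=0\}=\int z(w)^Ke^{\lambda(w-1)}\,d\omega(w).$$
The line $\operatorname{Re}w=0$ contributes at most $e^{-\lambda}$ in modulus. On the line $\operatorname{Re}w=r$, we have $z(w)=1-q+q\zeta(w)$, where $\zeta(w)=z(q(w-r))$ has modulus one. Define
$$\varphi(J)=\operatorname{Re}\int_{\operatorname{Re}w=r}\zeta(w)^Je^{\lambda(w-1)}\,d\omega(w).$$
Then $|\varphi|\le e^{(r-1)\lambda}$. Moreover, $\mathbb E\varphi(\mathrm{Bin}(K,q))$ is the real part of the contribution of the second line. ∎

**Proof of Lemma 4.** Fix $t$, and choose $f^*\in\mathcal F$ with $\|f^*-\mu_t\|_\infty\le\varepsilon$. Put $\xi_f=(f-f^*)\mathbf 1\{|f-f^*|\ge4\varepsilon\}$, and let $\|\cdot\|$ be the norm of $L^2(P_X)$.

The summands of $D_t(f,f^*)$ are $W^{(t)}\xi_f\,(f+f^*-2Y)$. They are bounded in absolute value by $4M|\xi_f|$. Pointwise,
$$\xi_f\,(f+f^*-2\mu_t)\ge\xi_f^2-2\varepsilon|\xi_f|\ge\xi_f^2/2 .$$
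Assumption 1 thus gives $\mathbb ED_t(f,f^*)\ge\kappa\|\xi_f\|^2/2-2b\|\xi_f\|$.

Apply Bernstein's inequality and a union bound, and absorb the terms linear in $\|\xi_f\|$. With probability at least $1-e^{-x}$, all $f\in\mathcal F$ satisfy
$$D_t(f,f^*)\ge\frac\kappa4\|\xi_f\|^2-\eta,\qquad\eta=\frac C\kappa\Big(b^2+\frac{M^2(\ell+x)}n\Big).$$
By antisymmetry, $\max_gD_t(f^*,g)\le\eta$. Hence $D_t(\hat f_t,f^*)\le\eta$, and $\|\xi_{\hat f_t}\|^2\le8\eta/\kappa$. Finally, $|\hat f_t-\mu_t|\le|\xi_{\hat f_t}|+5\varepsilon$. Integrate over $x$ and sum over $t$. ∎

**Proof of Theorem 1.** We may assume $\ell\le n$. Let $q=(\rho')^k$ and $p'=p(q)$. By (1) and Lemma 2,
$$\mathbb E[W\mid X,A,Y]=\sum_Ka_K^{(k)}(\mathcal G(A))\,\mathbb E\varphi(\mathrm{Bin}(K,q)),\qquad a_0^{(k)}(\mathcal G(A))=T.$$
Lemmas 2 and 3 show that Lemma 4 applies with $b=e^{-\lambda}$ and $M=e^{(p'/2-1)\lambda}$. Our choice of $\lambda$ makes both $b^2$ and $M^2\ell/n$ equal to $(\ell/n)^{2/p'}$. Since $0\le p'-p\le C/\log n$, this is at most $C(\ell/n)^{2/p}$. ∎

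## B PROOF OF THEOREM 2

For (i), we may assume $r_n(\rho^k)\le1$. The Hölder ball has an $\varepsilon$-net in the supremum norm with $\ell\le C\varepsilon^{-d/\beta}$ (Kolmogorov and Tikhomirov, 1959). Take $\varepsilon^2=r_n(\rho^k)$ in (3).

We now prove (ii). Write $q=\rho^j$, $p=p(q)$, and $L=\lceil\log^3n\rceil$. Let $m\ge\log^8n$ be the number of blocks. Fix the entries outside the blocks as in Definition 1. Then $T=0$ exactly when some block is *full*, meaning that all its entries are lapses.

Let $O$ be the channel that records each entry independently with probability $\rho$. We identify measures on finite sets with their mass functions, and write $\|\cdot\|$ for the total variation norm. A quantity is *negligible* if it is $O(e^{-c\log^2n})$.

**Hiding partly observed blocks.** On $\{0,1\}^j$, let $\iota$ be the point mass at the full block and $\nu$ the uniform law on the other values. Put $\chi(z)=(-1)^{j-|z|}$, where $|z|$ counts lapses, and $\psi=\nu+\chi-\iota$. Then $\psi$ has total mass zero and $|\psi|\le C\nu$.

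Write $[\iota^a\psi^i]$ for $\iota^{\otimes a}\otimes\psi^{\otimes i}\otimes\nu^{\otimes(m-a-i)}$, averaged over permutations of the blocks. Define
$$\Pi_a=[\iota^a],\qquad\Lambda_K=[(\iota+\psi)^K]=\sum_{i\le K}\binom Ki[\iota^{K-i}\psi^i].$$
The laws $\Pi_a$ have disjoint supports. The signed measure $\Lambda_K$ has total mass one, and $\Lambda_K(T=1)=\mathbf 1\{K=0\}$.

The density of $[\iota^a\psi^i]$ with respect to $\Pi_a$ is an average of products of $d\psi/d\nu$, taken over all sets of $i$ non-full blocks. Given the positions of the full blocks, distinct products are orthogonal. Thus the densities for different $i$ are orthogonal in $L^2(\Pi_a)$, and their squared norms are at most $C^i/\binom{m-a}i$. For $a+i\le L$,
$$\binom{a+i}i^2\frac{C^i}{\binom{m-a}i}\le\Big(\frac{CL^2}{m-L}\Big)^i\le4^{-i}.\tag{4}$$
Consequently, $\|\Lambda_K\|\le2$ and $\|[\psi^K]\|\le(CL/m)^{K/2}$ for $K\le L$.

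All proper marginals of $\chi$ vanish. So $O\chi=q\chi$, where the right side is supported on completely observed blocks. Put $\tilde\nu=O\nu$ and $\tilde\psi=\tilde\nu+\chi-\iota$. Then
$$O(\iota+\psi)=(1-q)\tilde\nu+q(\iota+\tilde\psi).$$
Again $\tilde\psi$ has total mass zero and $|\tilde\psi|\le C\tilde\nu$. Define $\tilde\Pi_a$ and $\tilde\Lambda_K$ as above, using $\tilde\nu$ and $\tilde\psi$. They satisfy the same estimates, and
$$O\Lambda_K=\sum_JP(\mathrm{Bin}(K,q)=J)\,\tilde\Lambda_J.\tag{5}$$

**The perturbation.** Let $n^{-C}\le\delta\le\min\{\kappa,1/e\}$, to be chosen later. If $q\ge1/2$, put $\lambda=1$ and $f\equiv\delta$. Otherwise, define $\lambda\in[1,C\log n]$ by $\lambda^{-1/2}e^{-\lambda}=\delta$, and put
$$f(z)=\lambda^{-1/2}\exp\Big(-\lambda\frac{\varrho+z}{\varrho-z}\Big),\qquad\varrho=1+1/\lambda.$$
In both cases, $f(0)=\delta$ and $0\le f(1)\le\delta$. Let $g(z)=f(1-q+qz)$, and let $f_K$ and $g_J$ denote Taylor coefficients. We claim that
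$$\lambda\sum_Kf_K^2e^{K/\lambda}\le1,\qquad\lambda\sum_Jg_J^2e^{J/\lambda}\le C\delta^p\lambda^{p/2},\qquad|f_K|\le e\delta(2\lambda)^K.\tag{6}$$

Only the case $q<1/2$ needs proof. On $|z|<\varrho$, we have $|f|\le\lambda^{-1/2}$. The map $z\mapsto(\varrho+z)/(\varrho-z)$ sends the disc with center $1-q$ and radius $q\varrho$ to a disc whose leftmost point is
$$\frac{(1-q)(1+\varrho)}{q(1+\varrho)+1/\lambda}\ge\frac p2-\frac C\lambda .$$
Hence $|g|\le C\lambda^{-1/2}e^{-p\lambda/2}$ on $|z|<\varrho$. Parseval's identity and $\varrho^2\ge e^{1/\lambda}$ give the first two bounds. The third is Cauchy's estimate on the circle $|z|=1/(2\lambda)$, where $|f|\le e\delta$.

By (6), $\sum_K|f_K|\le C$, and $\sum_{K>L}|f_K|$ is negligible. Let $\Delta=\sum_{K\le L}f_K\Lambda_K$. The bounds following (4) give
$$\|\Delta\|\le C,\qquad\Delta(T=1)=\delta,\qquad|\Delta|(T=1)\le C\delta,\qquad-2\delta\le\Delta(T=0)\le\delta/2 .$$

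Put $\Theta=\sum_{J\le L}g_J\tilde\Lambda_J$ and $\Gamma=\sum_{J\le L}\lambda^{-1}e^{-J/\lambda}\tilde\Pi_J$. By (5), $\|O\Delta-\Theta\|$ is negligible. Orthogonality, (4), and (6) give
$$\int\frac{\Theta^2}{\Gamma}\le\sum_{a+i\le L}\lambda e^{a/\lambda}g_{a+i}^2\,4^{-i}\le C\delta^p\lambda^{p/2}.\tag{7}$$

**The base law.** Let $L'=\lceil2(L+1)/q\rceil$. Let $\Pi=\sum_{a=1}^{L'}\omega_a\Pi_a$, with probabilities $\omega_a\propto e^{-qa/(2\lambda)}$. For $J\le L$,
$$\sum_a\omega_aP(\mathrm{Bin}(a,q)=J)\ge c\lambda^{-1}e^{-J/\lambda}.$$
For $J=0$, the term $a=1$ suffices. For $J\ge1$, keep the terms with $a\le2(J+1)/q$. The sum of $qP(\mathrm{Bin}(a,q)=J)$ over these terms is at least $1/2$, by Markov's inequality for the waiting time until $J+1$ successes.

Write $O\iota=q\iota+(1-q)\xi$, where $\xi$ is a probability law with $\xi\le C\tilde\nu$. Let $\mathcal E$ be the event that the sum of $d\xi/d\tilde\nu$, over the blocks not observed to be full, is at least $m(1-1/L)$. By Hoeffding's inequality, $\Gamma(\mathcal E^c)\le Ce^{-cm/L^2}$, which is negligible.

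Consider the symmetrized product of $J$ copies of $\iota$, $i\le L'$ copies of $\xi$, and $m-J-i$ copies of $\tilde\nu$. On $\mathcal E$, its density with respect to $\tilde\Pi_J$ is at least
$$(1-1/L-CL'/m)^{L'}\ge c.$$
The law $O\Pi$ is a mixture of such products, so $O\Pi\ge c\Gamma$ on $\mathcal E$. By (7) and Cauchy–Schwarz, $|\Theta|(\mathcal E^c)$ is negligible. Thus $\Theta'=O\Delta-\Theta\mathbf 1_{\mathcal E}$ has negligible norm.

Choose a small constant $c_0$. Add nonnegative multiples of $\Pi_0$ and $\Pi$ to $c_0(2|\Delta|+\Pi)$, so as to obtain a probability law $B$ with $B(T=1)=\kappa$. This is possible because $\delta\le\kappa\le1/2$.

We have $OB\ge c|O\Delta|$ everywhere and $OB\ge c\Gamma$ on $\mathcal E$. Distinguishing which of $\Theta\mathbf 1_{\mathcal E}$ and $\Theta'$ is larger in modulus gives the pointwise bound
$$(O\Delta)^2/OB\le C\big(\Theta^2\mathbf 1_{\mathcal E}/\Gamma+|\Theta'|\big).$$
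Since $\delta\ge n^{-C}$, it follows from (7) that $\int(O\Delta)^2/OB\le C\delta^p\lambda^{p/2}$.

**The hypercube.** Put $N=n\kappa^2$ if $q\ge1/2$, and $N=n\kappa^p(\log n)^{p/2}$ otherwise. Let $h=1/\lceil N^{1/(p\beta+d)}\rceil$ and $\delta=c_1\kappa h^\beta$, with $c_1$ small. This $\delta$ lies in the required range.

Split $[0,1]^d$ into cubes of side $h$. On each cube, let $s(x)$ be a rescaled copy of a fixed smooth, compactly supported bump, with an arbitrary sign and with $|s|\le1$. Take $X$ uniform and $Y$ binary, with
$$P(A\in\cdot\,,\,Y=y\mid X=x)=\tfrac12\big(B+(2y-1)c_0s(x)\Delta\big)\ge B/4 .$$
The law of $(X,A)$ does not depend on the signs, and the propensity score equals $\kappa$. The outcome regressions are
$$\mu_t(x)=\frac12+\frac{c_0s(x)\Delta(T=t)}{2B(T=t)} .$$
Drawing the unobserved potential outcome independently, as a Bernoulli variable with mean $\mu_{1-T}(X)$, verifies Assumption 1. For small $c_1$, both regressions lie in the Hölder ball. Also, $\tau(x)=\vartheta s(x)$ with $\vartheta\asymp\delta/\kappa$.

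Changing one sign changes the law of the $n$ observations by a Kullback–Leibler divergence of at most
$$Cnh^d\delta^p\lambda^{p/2}\le Cc_1^p\le1.$$
Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathcal R_n\ge c(\delta/\kappa)^2\ge cN^{-2\beta/(p\beta+d)}$. This implies (ii). ∎

## C PROOF OF THEOREM 3

A *sunflower* is a family of sets whose pairwise intersections all equal one set, called the core. The remainders of the sets are the petals. Any family of more than $i!(\theta-1)^i$ sets of size $i$ contains a sunflower with $\theta$ petals (Erdős and Rado, 1960).

In Lemmas 6 and 7, the protocol is monotone, has width at most $k$, and does not contain $m_0$ blocks of size $j+1$. It therefore does not contain $m_0$ blocks of any larger size.

**Lemma 6.** *For every $\theta$, there is $M=M(k,m_0,\theta)$ with the following property. Let $S,E_1,\dots,E_M$ be pairwise disjoint, with $1\le|E_i|\le k$ and each $S\cup E_i$ bad. Then there are families $\mathcal T_1,\dots,\mathcal T_r$, with $0\le r\le k$, such that:*

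- *each family consists of $\theta$ disjoint nonempty sets of a common size at most $j$, each contained in some $E_i$;*
- *$S\cup B_1\cup\dots\cup B_r$ is bad for every choice of $B_l\in\mathcal T_l$.*

*Proof.* Pass to a subsequence on which all $E_i$ have the same size $k'$, and identify each of them with $\{1,\dots,k'\}$. A *word* is a sequence $(b_1,\dots,b_r)$ of at most $k$ nonempty subsets of $\{1,\dots,k'\}$, called its letters. Placing the letters in $E_{i_1},\dots,E_{i_r}$, with $i_1<\dots<i_r$, and adding $S$ gives a set.

Color each $r$-tuple of indices by the list of words that give a bad set there. Apply Ramsey's theorem for each $r\le k$. For large $M$, this yields a subsequence of length $k\theta+m_0+k$ on which badness depends only on the word. A bad word exists, namely the single letter $\{1,\dots,k'\}$. Choose a bad word that minimizes $\sum_l(k+1)^{|b_l|}$.

Suppose that some $|b_l|>j$. Place the word with $m_0$ consecutive copies of $b_l$ instead of one. Let $S'$ be the union of $S$ and the other letters, and let $U$ be a subset of the union of the copies.

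If $U$ contains a copy, then $S'\cup U$ is bad. Suppose instead that $U$ contains no copy and that $S'\cup U$ contains a forbidden set $E$. Then $E\setminus S$ spells a bad word. Its letters are subsets of distinct other letters, together with at most $k$ proper subsets of $b_l$. Since $k(k+1)^{|b_l|-1}<(k+1)^{|b_l|}$, this contradicts minimality.

So the copies form $m_0$ blocks of size $|b_l|>j$, which is excluded. All letters therefore have size at most $j$. Take $\mathcal T_l$ to be $\theta$ copies of $b_l$, with the families placed in successive stretches of the subsequence. ∎

For $j=0$, Lemma 6 says that $S$ itself is bad. The minimal forbidden sets then contain no large sunflower, so their number is bounded. This proves the remark about $k^*\ge1$ in Section 3.

From now on, $j\ge1$. Let $V$ be the set of lapses of a record, and consider only forbidden sets contained in $V$.

**Lemma 7.** *For each $\eta>0$, there is a decision tree that determines whether $U\subseteq V$ is bad. It asks only questions "is $B\subseteq U$?" with $|B|\le j$. On input $U$, the union $S$ of the sets that receive the answer yes satisfies*
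$$|S|\le C(k,m_0,\eta)+\eta\,|V\setminus U|.$$

*Proof.* The counting argument adapts the sparsification method of Impagliazzo et al. (2001) and Calabro et al. (2006). We will choose integers $2\le\theta_1\le\dots\le\theta_j$. Let $M$ be given by Lemma 6 for $\theta=\theta_j$.

The procedure maintains $S$ and an antichain $\mathcal C$ of sets of size at most $j$ that are known not to be contained in $U$. Both start empty. When a set is added to $\mathcal C$, its proper supersets are removed. A forbidden set $E$ is *live* if it contains no member of $\mathcal C$, and its *residual* is $E\setminus S$.

If no forbidden set is live, stop: $U$ is not bad. If a live residual is empty, stop: $U$ is bad. Otherwise, perform the first applicable step below and repeat.

1. Suppose that $\mathcal C$ contains a sunflower with a nonempty core and $\theta_i$ petals of a common size $i$, for some $i$. Take one whose members are smallest, and ask about its core. If the answer is no, add the core to $\mathcal C$. If it is yes, add the petals.
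2. Suppose that $M$ live sets have disjoint residuals. Apply Lemma 6 to $S$ and these residuals. Go through $\mathcal T_1,\mathcal T_2,\dots$, asking about the members of each family until one receives a yes. If every family yields a yes, stop: $U$ is bad. Otherwise, add the first family that yields none to $\mathcal C$.
3. Take a maximal disjoint family of live residuals, and ask about each element of its union. There are fewer than $kM$ such elements. Add those outside $U$ to $\mathcal C$ as singletons.

No added set contains a current member of $\mathcal C$. Indeed, it is either a proper subset of a member of the antichain or a subset of a live set. Hence no set is added twice. Step 3 shrinks every residual that remains live, so it occurs at most $k$ times. The procedure therefore terminates.

The sets added in one step are disjoint and of equal size. When sets of size $i\ge2$ are added, there is no sunflower as in step 1 whose members have size $i$. Apply the sunflower lemma to the members of size $i$ through a given element, with that element deleted. It shows that, at all times, each element lies in at most
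$$D_i=(i-1)!\,\theta_{i-1}^{\,i-1}+1$$
members of size $i$. Put $D_1=1$.

Let $N_i$ count the sets of size $i$ ever added, and let $z=|V\setminus U|$. Each of these sets either survives or is removed when a smaller set is added. Survivors meet $V\setminus U$, and one smaller set removes at most $D_i$ of them. Thus
$$N_i\le D_i\,(z+N_1+\dots+N_{i-1}).$$
It follows that $N_i\le\gamma_iz$, where $\gamma_i$ depends only on $\theta_1,\dots,\theta_{i-1}$. Choose $\theta_i\ge k^3\gamma_i/\eta$ successively.

A step of type 1 or 2 enlarges $S$ by at most $k^2$ elements. If it enlarges $S$ and is not the last step, it adds at least $\theta_i$ sets of some size $i$. Therefore
$$|S|\le k^2M+k^2+k^2\sum_{i\le j}N_i/\theta_i\le k^2(M+1)+\eta z.\qquad∎$$

**Proof of Lemma 5.** Fix $\sigma\in(0,1)$, and choose $\eta>0$ with $\sigma\,(2/(1-\sigma))^\eta<1$. Use the tree of Lemma 7, and write $C_0=C(k,m_0,\eta)$.

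A nonempty leaf consists of the sets $U$ that contain $S$ and contain none of the sets answered no. Its probability under $V_u$ is $u^{|S|}Z_{\mathcal N}(u)$, for a family $\mathcal N$ of sets of size at most $j$. Let $z$ be the smallest value of $|V\setminus U|$ on the leaf. Then this probability vanishes to order $z$ at $u=1$, and $|S|\le C_0+\eta z$.

Substitute $u=(1-s)^{1/j}$. Let $F_z(s)$ be the sum of these probabilities over the leaves that are not bad and have the given value of $z$. Then $F^{(j)}_{\mathcal G(A)}=\sum_zF_z$.

Put $\gamma=(C_0+\eta z)/j$. Since $|S|/j\le\gamma$, Lemma 2 shows that $(1-s)^{-\gamma}F_z(s)$ has nonnegative Taylor coefficients. It vanishes to order $z$ at $s=0$. Its value at $s=\sigma$ is at most $(1-\sigma)^{-\gamma}$, because $F_z(\sigma)$ is a probability. Hence, for complex $|s|\le\sigma^2$,
$$|F_z(s)|\le\sigma^z\Big(\frac2{1-\sigma}\Big)^{C_0+\eta z}.$$

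The sum over $z$ converges. So $F^{(j)}_{\mathcal G(A)}$ is bounded on $|s|\le\sigma^2$ by a constant that depends only on $k,m_0,\sigma$. Cauchy's estimates now bound $\sum_K|a_K^{(j)}|\sigma^{3K}$. Since $\sigma$ was arbitrary, the lemma follows. ∎

**Proof of Theorem 3.** For each $n$, some member of $\mathfrak P$ contains $\log^8n$ blocks of size $k^*$. Theorem 2(ii) gives the lower bounds.

For the upper bounds, let $j=k^*$. By the definition of $k^*$, Lemma 5 applies to the whole family with a single $m_0$. It also applies to $\mathcal G_{\rm obs}$, which is the family of violations of the record formed by the selected lapses.

Fix $q'<q$, and put
$$q_0=(\rho')^j,\qquad\sigma=\frac{1-q_0}{1-q'},\qquad\sigma'=\frac{\sigma q'}{q_0}.$$
For large $n$, both $\sigma$ and $\sigma'$ are bounded away from one from below. Since $1-q_0+q_0\sigma's=\sigma(1-q'+q's)$, identity (1) becomes
$$\mathbb E\big[F^{(j)}_{\mathcal G_{\rm obs}}(\sigma's)\mid X,A,Y\big]=F^{(j)}_{\mathcal G(A)}\big(\sigma(1-q'+q's)\big).$$

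Take $\varphi$ from Lemma 3 for $q'$, with $\lambda=\max\{0,\log(n/\ell)\}/p(q')$. Define
$$W=\sum_Ja_J^{(j)}(\mathcal G_{\rm obs})\,(\sigma')^J\varphi(J).\tag{8}$$
Lemma 5 gives $|W|\le Ce^{(p(q')/2-1)\lambda}$. Comparing coefficients and using Lemma 5 again,
$$\mathbb E[W\mid X,A,Y]=\sum_Ka_K^{(j)}(\mathcal G(A))\,\sigma^K\,\mathbb E\varphi(\mathrm{Bin}(K,q'))=T+O(e^{-\lambda}).$$
Lemma 4 now gives (3) with $p=p(q')$.

Use the Hölder net with $\varepsilon^2=r_n(q)$. If $q>1/2$, take $q'=1/2$ to obtain $\sup_{\mathfrak P}\mathcal R_n\le Cr_n(q)$. If $q\le1/2$, we obtain
$$\sup_{\mathfrak P}\mathcal R_n\le C\,r_n(q)\,n^{2/p(q)-2/p(q')}$$
for every $q'<q$. Letting $q'\uparrow q$ completes the proof. ∎
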